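# Convergence of Steepest Descent for Convex Piecewise Linear Cost Functionals Is Undecidable

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be convex, and let $v(x)$ be the vector of minimum Euclidean norm in the subdifferential $\partial f(x)$. Then $-v(x)$ points in the direction of steepest descent [1, Prop. 1]. The steepest descent method with exact line search is

$$x^{k+1}=x^k-\lambda_k v(x^k),\qquad \lambda_k=\text{the smallest minimizer of } f(x^k-\lambda v(x^k)) \text{ over } \lambda\ge0. \tag{1}$$

It *terminates* if it reaches a minimizer of $f$, and it *converges* if $f(x^k)\to\min f$. It *jams* if $x^k$ tends to a point that is not optimal. Bertsekas and Mitter [1] listed the conditions for convergence among the basic problems of nondifferentiable steepest descent, and they introduced the ε-subgradient method to avoid jamming. Examples of jamming appear in [2–4], and in [5] for inexact line searches. They show that some condition on $f$ is needed, but not what it is. The simplest setting for the question is the linear minimax problem

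$$f(x)=\max_{1\le i\le M}\{\langle a_i,x\rangle+\beta_i\},\qquad a_i,\beta_i \text{ rational},\quad \inf f>-\infty. \tag{2}$$

We call (2) a *gauge* if all $\beta_i=0$ and $f(x)>0$ for $x\ne0$. A gauge has bounded level sets, and the origin is its only minimizer.

Our first aim is to show that (1), applied to a gauge, can carry out an arbitrary computation. The second is to determine exactly how hard its convergence problem is. For gauges on $\mathbb R^{11}$, with exact line search and exact arithmetic, we prove the following.

a) For one fixed gauge, no algorithm can decide from a rational starting point whether the method converges.

b) Deciding whether the method converges from almost every starting point is $\Pi^0_2$-complete. It is thus exactly as hard as deciding whether a computer program halts on all inputs.

c) Deciding whether it converges from every starting point is $\Pi^1_1$-complete. Hence no necessary and sufficient condition on the coefficients can be written in first-order arithmetic.

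d) There is a gauge for which the method terminates from every computable starting point, and yet jams from some starting point.

In the plane, by contrast, the problem in c) is decidable for all functions (2).

General piecewise affine maps and flows are known to simulate Turing machines [6–8], and their global stability is undecidable [9]. Our use of counter machines follows these works and [10]. The connection between fair runs and $\Pi^1_1$ is taken from Harel [11]. In those results the dynamics may be chosen freely, whereas here one convex function must produce every direction and every step length. Among optimization methods, PSPACE-hard prediction problems are known for the simplex method [12] and for online gradient descent with a changing cost [13]. Bolte and Pauwels [14] construct smooth convex functions with pathological exact line search trajectories. We know of no earlier undecidability result for (1) on the class (2). The main new step is the construction of Section 2, which controls the trajectory from every starting point.

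## 2. A Cost Functional Whose Descent Path Solves a Given Recurrence

We call the vectors $a_i$ in (2) *pieces*. A piece is *active* at $x$ if it attains the maximum there, and $\partial f(x)$ is the convex hull of the active pieces. Three elementary facts will be used.

* A vector $v\in\partial f(x)$ equals $v(x)$ if and only if $\langle a,v\rangle\ge\|v\|^2$ for all active $a$.
* At the end of a step along $-v$ there are active pieces $a,a'$ with $\langle a,v\rangle\le0\le\langle a',v\rangle$. A point of the line at which two active pieces satisfy these inequalities strictly is the unique minimizer on the line.
* The function $v(\cdot)$ takes finitely many values, all rational. By elimination of quantifiers for linear inequalities, the iteration map $S:x^k\mapsto x^{k+1}$ is rational affine on each of finitely many rational polyhedral cells, not necessarily closed. These can be computed. We put $S(x)=x$ at minimizers.

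Fix an integer $N\ge10$ and a rational $Z\ge1$. Consider the recurrence

$$z_j=F_j(z_{j-1},z_{j-2},\dots,z_{j-N+3}), \tag{3}$$

where $F_{j+N}=F_j$ and each $F_j$ is the minimum of finitely many rational linear forms.

The idea of the construction is as follows. For the cost $\max_t x_t$, a step lowers the largest coordinate. Once that coordinate passes the second largest, the cost is flat, so a small perturbation decides where the step ends. We arrange that the largest coordinate becomes the smallest, at a distance from the previous smallest prescribed by (3). We also arrange that any departure from this pattern leads to termination.

Write a point of $\mathbb R^{N+1}$ as $x=(x_0,\dots,x_{N-1},w)$, with unit vectors $e_0,\dots,e_{N-1},e_*$. Coordinate indices are taken modulo $N$. Let $\mathbf 1=\sum_t e_t$ and $\Delta_t=x_{t-1}-x_t$. For a rational $\theta\in(0,1/(4Z)]$ define

$$B_t(x)=\Delta_{t-1}-F_{t-1}(\theta\Delta_{t-2},\theta^2\Delta_{t-3},\dots,\theta^{N-3}\Delta_{t-N+2}). \tag{4}$$

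Then $B_t(x)=\max_{c\in C_t}\langle c,x\rangle$ for a finite set $C_t$ of vectors $c=e_{t-2}-e_{t-1}-\ell$. Here $\langle\ell,\mathbf 1\rangle=0$, and $\ell$ involves none of $x_{t-1},x_t,w$. Choose $\theta$ so small that always $\|\ell\|_1\le1/4$. Then

$$\langle c,\mathbf 1\rangle=0,\quad c_t=0,\quad c_{t-1}=-1,\quad c_s\ge-\tfrac14\ \ (s\ne t-1),\quad \|c\|\le2 .$$

For small positive rationals $\eta$ and $\nu$, put

$$\mu=\frac1{2N},\qquad \gamma=2\eta+N\eta^2,\qquad \epsilon=\frac{11}{10}\gamma .$$

*Group* $t$ consists of the pieces

$$g_t=e_t+\eta\mathbf 1,\qquad g_t'=g_t+\mu e_*,\qquad h=g_t'+\epsilon c\quad(c\in C_t).$$

Those of the last kind are the *stoppers* of the group. There are two more pieces,

$$\bar g=\frac1N\sum_t g_t-\mu e_*,\qquad b=-\nu\mathbf 1 .$$

Let $f(x)$ be the maximum of $\langle a,x\rangle$ over all these pieces, and let $A$ be the set of pieces other than $b$. Every $a\in A$ has $\langle a,\mathbf 1\rangle=1+N\eta$.

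The function $f$ is a gauge. Indeed, if $f(x)\le0$, the pieces $b$ and $g_t$ force all $x_t=0$, and then $g_t'$ and $\bar g$ force $w=0$.

We choose $\eta$ so small that $N\eta\le1$, $\epsilon<\min\{0.03,\ \theta/(8Z)\}$, and the following hold.

(P1) $\langle a,g_t\rangle=\|g_t\|^2=1+\gamma$ for every $a$ in group $t$.

(P2) $\langle h,g_{t-1}\rangle=-\gamma/10$ for every stopper $h$ of group $t$.

(P3) Every pair of pieces of $A$ not covered by (P2) has inner product at least $\gamma/2$.

(P4) $\|\bar g\|<0.72$. Pieces $a,a'$ of different groups satisfy $\|(a+a')/2\|<0.72$ and $\langle a,a'\rangle<1$.

To verify these, note that $\langle g_s,g_t\rangle=\gamma$ for $s\ne t$, and $\langle g_s,c\rangle=c_s$. This gives (P1) and (P2), and also (P3) for pairs of group pieces that include some $g_s$. Any other two group pieces have inner product at least $\gamma+\mu^2-2\epsilon-4\epsilon^2$, which exceeds $\gamma$ for small $\eta$. Also $\langle\bar g,a\rangle\ge1/N-\mu^2$ for $a\in A$. Finally, as $\eta\to0$, each piece of group $t$ tends to $e_t$ or to $e_t+\mu e_*$, and $\|\bar g\|^2\to1/N+\mu^2$. This gives (P4).

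Call $x$ *regular of phase* $t$ if all its active pieces belong to group $t$ and include $g_t$. By (P1), $v(x)=g_t$ at such a point.

**Proposition 1:** A value of $\nu$ can be computed for which the following hold.

a) If $b$ is active at some iterate, the method terminates.

b) If the method does not terminate, then every $x^k$ with $k\ge1$ is regular. Moreover each regular iterate, of phase $t$ say, is followed by one of phase $t+1$ at which a stopper is active.

**Proof:** a) Let $b$ be active at $x\ne0$, let $I$ be the set of the other active pieces, and let $v=v(x)$. We first choose $\nu$ so that in this situation

$$\text{for each } a\in A,\quad\text{either }\langle a,v\rangle\ge\|v\|^2\ \text{ or }\ \langle a,v\rangle<0. \tag{5}$$

If $I$ is empty, then $v=b$ and (5) holds. Otherwise let $\bar a$ be the point of minimum norm in the convex hull of $I$. Let $u=(1-\omega)b+\omega\bar a$ be the point of minimum norm on the segment $[b,\bar a]$. Since $\langle b,\bar a\rangle<0$, we have

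$$\omega=\frac{\langle b,b-\bar a\rangle}{\|b-\bar a\|^2}\in(0,1),\qquad \langle b,u\rangle=\langle\bar a,u\rangle=\|u\|^2\le N\nu^2 .$$

For $\nu\le1$, the ratio $\omega/\nu$ is bounded below by a positive constant. For $a\in A$ the vector $a-\bar a$ is orthogonal to $b$, so

$$\langle a,u\rangle=\|u\|^2+\omega\langle a-\bar a,\bar a\rangle .$$

Taking $a\in I$ shows that $u=v$. The numbers $\langle a-\bar a,\bar a\rangle$ form a finite set that does not depend on $\nu$. Thus (5) holds for all small $\nu$, and it can be tested for any given $\nu$.

Along $-v$, the value of $b$ falls at the rate $\|v\|^2$, as do the values of all pieces with positive weight in $v$. By (5), they stay active until a piece $a$ with $\langle a,v\rangle<0$ catches up, and the line search ends there. At the new point $b$ is active and the subdifferential contains both $v$ and $a$. Its minimum norm is therefore smaller than $\|v\|$. Since $v(\cdot)$ takes finitely many values, the method terminates.

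b) By a), $b$ is never active. Suppose that at some iterate $\bar g$ is active, or pieces of two different groups are. Then $\|v\|<0.72$ by (P4). Write $v$ as a convex combination of active pieces, and let $\omega_t$ be the total weight of group $t$. The $t$-th coordinate of $v$ is at least $\omega_t-\epsilon$, so $\omega_t\le3/4$ for all $t$.

For a given $a\in A$, all pieces of $A$ having negative inner product with $a$ lie in a single group. By (P2) and (P3),

$$\langle a,v\rangle\ge\frac14\cdot\frac\gamma2-\frac34\cdot\frac\gamma{10}>0\qquad\text{for all }a\in A .$$

Only $b$ can then end the line search, a contradiction. So at each iterate all active pieces belong to one group, say group $t$.

If $g_t$ is not active, (P3) gives $\langle a,v\rangle>0$ for every $a\in A$ other than $g_{t-1}$. Hence $g_{t-1}$ is active at the next iterate, which is therefore regular.

If $g_t$ is active, then $v=g_t$. Comparison with $g_t'$ shows that $w\le0$, and the step does not change $w$. By (P2) and (P3), a stopper of group $t+1$ is active at the next iterate. So is some piece $a'$ with $\langle a',g_t\rangle\ge0$, which must be $g_{t+1}$ or $g_{t+1}'$. Since $w\le0$, the piece $g_{t+1}$ is active in either case. Q.E.D.

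We now relate the regular trajectories to (3). Call a finite or infinite sequence $z_j$ *moderate* if $0<z_j\le Z$ for all $j$ and, of any two consecutive terms, at least one is $\ge1/2$. Call $z=(z_1,\dots,z_{N-1})$ *admissible* if it is moderate and

$$z_{N-1}\le F_{N-1}(z_{N-2},\dots,z_2).$$

Its *continuation* is the sequence obtained by applying (3) for $j\ge N$. Let $X(H,z)$ be the point with $w=0$ and $x_t=H-\sum_{j=1}^t\theta^jz_j$ for $0\le t<N$. The map $X$ is a linear isomorphism onto the hyperplane $w=0$.

**Proposition 2:** a) If the method does not terminate from $x^0$, there is a positive sequence that satisfies (3) for all large $j$. Each of its terms is a rational linear function of an iterate.

b) Let $z$ be admissible and $H\ge2$, and start at $X(H,z)$. If the continuation of $z$ is moderate, the method jams. If the continuation has a term $\le0$, the method terminates.

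c) If there is a nonempty open set of admissible vectors with moderate continuations, the method jams from a nonempty open subset of $\mathbb R^{N+1}$.

**Proof:** a) By Proposition 1 we may renumber the iterates so that $x^k$ is regular of phase $k$ for $k\ge k_0$. Put $\Lambda_k=\sum_{k_0\le i<k}\lambda_i$. In step $k$, the vector $x^k+\eta\Lambda_k\mathbf 1$ changes only in coordinate $k$. Let $u_k$ be the value of this coordinate before the step. Then

$$x^k_j=u_j-\eta\Lambda_k\quad(k\le j<k+N),\qquad \lambda_k=u_k-u_{k+N}. \tag{6}$$

At $x^k$ the piece $g_k$ is active and $g_{k+1}$ is not, so $u_k>u_{k+1}$. Put $z_j=\theta^{-j}(u_{j-1}-u_j)>0$. By (4),

$$B_k(x^k)=\theta^j\,[z_j-F_j(z_{j-1},\dots,z_{j-N+3})],\qquad j=k+N-1. \tag{7}$$

For $k>k_0$, both $g_k$ and a stopper are active at $x^k$. Therefore $\mu w+\epsilon B_k(x^k)=0$, where $w$ does not depend on $k$. Furthermore

$$f(x^{k+1})=\langle g_{k+1},x^k\rangle-\gamma\lambda_k\le f(x^k)-\gamma\lambda_k ,$$

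so $\lambda_k\to0$. By (6), all the differences $\Delta_t$ tend to zero, and hence $B_k(x^k)\to0$. It follows that $w=0$. Now (7) gives (3) for $j\ge k_0+N$.

b) We first give a test for regularity. Suppose that $x$ has the form (6), with positive coordinates $x_t$ and $w=0$. Suppose also that $z_{k+1},\dots,z_{k+N-1}$ is moderate and $B_k(x)\le0$. We claim that $x$ is regular of phase $k$.

The piece $b$ has negative value. The value of $\bar g$ is the mean of the values of the $g_t$, and is less than that of $g_k$. The largest value in group $t$ is

$$\eta\langle\mathbf 1,x\rangle+x_t+\epsilon\max\{0,B_t(x)\}.$$

Let $D=x_k-x_{k-1}$ be the spread of the coordinates, so that $0<D\le2Z\theta^{k+1}$. For $t=k+1$ we have $x_t<x_k$ and $B_t(x)\le-D+D/4<0$. For $t\ne k,k+1$ we have $B_t(x)\le2D$ and

$$x_k-x_t\ge\theta^{k+1}z_{k+1}+\theta^{k+2}z_{k+2}\ge\theta^{k+2}/2>2\epsilon D .$$

This proves the claim. In particular $X(H,z)$ is regular of phase $0$. If the method does not terminate from this point, the proof of a), with $k_0=0$, shows that the continuation of $z$ is positive.

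Now suppose that the continuation is moderate. Put $u_0=H$ and $u_j=u_{j-1}-\theta^jz_j$, and *define* $\lambda_k$ and $x^k$ by (6), with $k_0=0$ and $w=0$. Then $x^{k+1}=x^k-\lambda_kg_k$. We have $u_j\ge H-1/2$ and $\sum_k\lambda_k\le N/2$, so all $x_t^k\ge1$.

By (7) and the claim, $x^k$ is regular of phase $k$, and $v(x^k)=g_k$. Since $B_{k+1}(x^{k+1})=0$, both $g_{k+1}$ and a stopper of its group are active at $x^{k+1}$. Their inner products with $g_k$ are $\gamma$ and $-\gamma/10$. Hence $x^{k+1}$ is the unique minimizer on the line. The points $x^k$ are therefore the iterates of (1), and they tend to a positive multiple of $\mathbf 1$.

c) By b), the hyperplane $w=0$ contains a nonempty, bounded, relatively open set $Y$ of regular points of phase $0$ from which the method jams. At these points both $g_0$ and $g_0'$ are active.

Let $h$ be a piece of greatest norm in group 1. It is a stopper, because $c\perp g_1'$ for $c\in C_1$. By this choice and (P4), $\langle a,h\rangle<\|h\|^2$ for every piece $a\ne h$. So for $y\in Y$ and all sufficiently large $\lambda$, the only active piece at $y+\lambda h$ is $h$. Since $\langle g_0,h\rangle<0<\langle g_0',h\rangle$, the step from $y+\lambda h$ ends at $y$. These starting points form an open set, because $\langle h,e_*\rangle\ne0$. Q.E.D.

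## 3. Simulation of Piecewise Affine Maps and Counter Machines

Let $d\ge2$. By a *box system* $(U,\Psi)$ we mean a finite union $U\subset\mathbb R^d$ of bounded open rational boxes with disjoint closures, together with a map $\Psi:U\to\mathbb R^d$ that is rational affine on each box. A point $p$ *survives* if $p,\Psi(p),\Psi^2(p),\dots$ all lie in $U$. A point is *computable* if an algorithm can approximate it to any prescribed accuracy.

**Proposition 3:** From a box system one can compute a gauge $f$ on $\mathbb R^{2d+7}$ and a rational affine map $\iota:\mathbb R^d\to\mathbb R^{2d+7}$ with the following properties.

a) For $p\in U$, the method started at $\iota(p)$ jams if $p$ survives, and terminates otherwise.

b) If the method does not terminate from some $x^0$, then some point survives. If this $x^0$ is computable, then some computable point survives.

c) If the surviving set has an interior point, the method jams from a nonempty open set.

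**Proof:** After a translation, $U\subset(1,\infty)^d$. For the $j$-th box, let $\rho_j$ be the minimum of the $2d$ affine functions whose positivity defines it. Let $\Psi_j$ be the affine map used on that box. Put

$$\tau=\max_j\rho_j,\qquad \hat\Psi=\max_j\{\Psi_j+K\min(\rho_j,0)\},$$

where the second formula is read in each component. Then $\tau>0$ exactly on $U$. Since the closures of the boxes are disjoint, $\hat\Psi=\Psi$ on $U$ for a sufficiently large rational $K$.

A maximum of concave functions $\phi_j$ is a difference of concave functions:

$$\max_j\phi_j=\sum_j\phi_j-\min_j\sum_{i\ne j}\phi_i .$$

Apply this to $\tau$ and to each component of $\hat\Psi$. Let $Q$ be the sum of the subtracted functions, plus a constant that makes $Q\ge1$ on $U$. Then $Q$, $Q+\tau$ and the components of $Q+\hat\Psi$ are minima of finitely many rational affine functions.

For such a function $P$, let $P^\circ(y,s)$ be obtained by multiplying the constant terms by $s$. Thus $P^\circ(y,s)=sP(y/s)$ for $s>0$. Consider the sequence

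$$\dots,\ y_l,\ s_l,\ q_l,\ r_l,\ y_{l+1},\ s_{l+1},\ \dots$$

in which $y_l\in\mathbb R^d$ is listed by components, and

$$\begin{aligned}q_l&=Q^\circ(y_l,s_l),& r_l&=(Q+\tau)^\circ(y_l,s_l)-q_l,\\ y_{l+1}&=(Q+\hat\Psi)^\circ(y_l,s_l)-q_l,& s_{l+1}&=s_l .\end{aligned}$$

Each term is a minimum of linear forms in the preceding $2d+2$ terms, and the rule has period $d+3$. It is therefore a recurrence (3) with $N=2d+6$. Number the terms so that $z_{N-1}=s_0$. If $s_l=s>0$ and $p_l=y_l/s$, then

$$q_l=sQ(p_l),\qquad r_l=s\tau(p_l),\qquad p_{l+1}=\hat\Psi(p_l). \tag{8}$$

Choose $Z\ge3$ larger than $3/2$ times the supremum over $U$ of $Q$, of $\tau$ and of each coordinate. Let $f$ be the gauge of Section 2.

Consider the initial vectors $z=(z_1,\dots,z_{d+4},y_0,s_0)$ with

$$z_1,\dots,z_{d+4}\in(\tfrac32,3),\qquad s_0\in(\tfrac12,\tfrac32),\qquad p_0=y_0/s_0\in U .$$

They are admissible, because the required inequality is $s_0\le s_{-1}=z_{d+2}$. If $p_0$ survives, then by (8) the continuation lies in $(0,Z]$, and every term other than the $r_l$ exceeds $1/2$. It is thus moderate. If $p_0$ does not survive, some $r_l\le0$.

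Parts a) and c) now follow from Proposition 2, with $\iota(p)=X\big(2,(2,\dots,2,p,1)\big)$.

For b), take the positive sequence of Proposition 2a). For large $l$, (8) shows that $p_l$ survives. Each iterate is a rational affine image of $x^0$, so $p_l$ is computable if $x^0$ is. Q.E.D.

We next make a planar box system carry out a computation from an arbitrary initial state. Let $\pi:\mathbb N^2\to\mathbb N$ be primitive recursive. A *chain* is an infinite sequence of positive integers such that $m_{j+1}=\pi(m_j,a_j)$ for some $a_j\in\mathbb N$. We also allow a *unary* $\pi$, for which a chain satisfies $m_{j+1}=\pi(m_j)$.

**Proposition 4:** From a definition of $\pi$ one can compute a box system in $\mathbb R^2$ with the following properties.

a) Some point survives if and only if there is a chain. If a computable point survives, there is a computable chain.

b) Suppose $\pi$ is unary. For each $m\ge1$ one can compute an open rational box $V_m\subset U$ such that all its points survive if $m$ begins a chain, and none survives otherwise.

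**Proof:** A counter machine has finitely many labelled instructions of four kinds:

* increment a counter;
* test a counter, decrement it if it is positive, and branch;
* read a bit from an input stream and branch;
* halt.

An infinite run is *fair* unless it reads infinitely many bits of which only finitely many are 1.

Consider the program that repeats the following round forever. It reads bits up to the first 1 and stores the number $a$ of zeros read. It then replaces $m$ by $\pi(m,a)$, and halts if the result is zero. In the unary case the reading is omitted.

We compute $\pi$ by a loop program [15] that first clears its work counters. Each loop is governed by a counter that can only decrease inside that loop. Consequently a fair run finishes its current round whatever its initial label and counter values are, and all later rounds are computed correctly. Thus every infinite fair run yields a chain, and every chain comes from such a run.

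We reduce to two counters by Minsky's coding [16]. The first counter holds a positive integer, and the exponents of the first few primes in it are the simulated counters. Other prime factors have no effect. Each increment or test becomes a routine consisting of finitely many loops, each of which decreases one counter. The last loop of the routine empties the second counter. Before each simulated instruction, the machine halts if the first counter is zero. A read instruction halts if the second counter is not zero.

From any configuration, this machine either halts or, after finitely many steps, begins a faithful simulation. So it has the same relation to chains as the original program.

Number its labels $l=1,2,\dots$, and represent a configuration by a point $(3l+\xi_1,\xi_2)$ with $\xi_1,\xi_2\in(0,2)$. The value of counter $i$ is the unique integer $c\ge0$ with $4^c\xi_i\in(1/2,2]$. We call $4^c\xi_i$ its *mantissa*. The boxes and maps are listed below. A coordinate that is not mentioned ranges over $(0,2)$ and is unchanged, and each map also replaces $l$ by the appropriate next label.

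| Instruction at $l$ | Box | Map |
|---|---|---|
| increment counter $i$ | $0<\xi_i<2$ | $\xi_i\mapsto\xi_i/4$ |
| test counter $i$, zero | $1<\xi_i<2$ | $\xi_i\mapsto\xi_i$ |
| test counter $i$, positive | $0<\xi_i<1/2$ | $\xi_i\mapsto4\xi_i$ |
| read, bit 0 | $1<\xi_2<5/4$ | $\xi_2\mapsto4\xi_2-3$ |
| read, bit 1 | $3/2<\xi_2<7/4$ | $\xi_2\mapsto4\xi_2-5$ |

A halt instruction has no box. The closures of the boxes are disjoint.

The orbit of a surviving point is an infinite run of the machine. Only reading changes a mantissa. Reading a 0 requires the second mantissa to exceed 1, and it multiplies the excess by 4. This cannot go on forever, so the run is fair and yields a chain. If the point is computable, so is the sequence of boxes that it visits, because the closures are disjoint. The run and the chain are then computable.

Conversely, a chain gives a run that reads bits $\sigma_1,\sigma_2,\dots$, of which infinitely many are 1. Represent its initial configuration with first mantissa $3/2$ and second mantissa $1+2\sum_{j\ge1}\sigma_j4^{-j}$. The table shows that this point follows the run, and so survives.

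In the unary case nothing is read, and every point with both mantissas in $(1,2)$ follows the run exactly. Let $V_m$ consist of those points representing the start of a round with the value $m$. Q.E.D.

## 4. The Convergence Problem

Recall that a set of integers is $\Pi^0_2$ if it has the form $\{e:\forall a\,\exists j\ R(e,a,j)\}$ with $R$ decidable. It is $\Pi^1_1$ if it is defined by a universal quantifier over real numbers followed by an arithmetical condition. Completeness is meant under computable many-one reductions. We use three classical facts [17].

(R1) For some primitive recursive $R$, the set $\{e:\forall a\,\exists j\ R(e,a,j)\}$ is $\Pi_2^0$-complete.

(R2) There are uniformly primitive recursive trees $T_e$ of finite integer sequences such that $\{e:T_e\text{ has no infinite branch}\}$ is $\Pi^1_1$-complete. Such a set is not arithmetical.

(R3) Some primitive recursive tree has an infinite branch but no computable one.

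The next proposition is the main result.

**Proposition 5:** The following statements hold for the method (1) and gauges on $\mathbb R^{11}$.

a) There are a gauge and a computable sequence of rational points $x_{(e)}$ such that the method started at $x_{(e)}$ terminates if the $e$-th Turing machine halts on blank tape, and jams otherwise.

b) The set of gauges for which the method converges from Lebesgue almost every starting point is $\Pi^0_2$-complete. It is already $\Pi^0_2$-hard to distinguish termination from every starting point from jamming on a nonempty open set.

c) The set of gauges for which the method converges from every starting point is $\Pi^1_1$-complete.

d) There is a gauge for which the method terminates from every computable starting point and jams from some starting point.

**Proof:** Propositions 3 and 4, with $d=2$, assign a gauge $f_\pi$ on $\mathbb R^{11}$ to each $\pi$. If $\pi$ has no chain, the method terminates from every starting point. If $\pi$ has a chain, the method jams from some starting point, and from a nonempty open set when $\pi$ is unary.

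Below, $[\,\cdot\,]$ denotes a primitive recursive bijective coding of pairs, or of finite sequences, by positive integers. We always let $\pi$ vanish when its first argument is zero.

a) Let $\pi([e,j])=0$ if machine $e$ halts within $j$ steps, and $\pi([e,j])=[e,j+1]$ otherwise. Take $x_{(e)}=\iota(p)$, where $p$ is the center of $V_{[e,0]}$.

b) With $R$ as in (R1), let $\pi_e([a,j])=0$ if $R(e,a,i)$ holds for some $i\le j$, and $\pi_e([a,j])=[a,j+1]$ otherwise. There is no chain exactly when $\forall a\,\exists j\ R(e,a,j)$. This proves hardness.

For membership, let $f$ be any function (2). Its minimum is a computable rational number. The set

$$E_{k,j}=\{x\in[-j,j]^n:\ f(S^kx)>\min f+1/j\}$$

is a computable finite union of rational polyhedral cells, so its volume is a computable rational. These sets decrease with $k$. Convergence from almost every point is therefore equivalent to

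$$\forall i\ \forall j\ \exists k:\quad \operatorname{vol}(E_{k,j})<1/i .$$

c) With $T_e$ as in (R2), let $\pi_e([\sigma],a)=[\sigma a]$ if the extended sequence $\sigma a$ belongs to $T_e$, and let it be $0$ otherwise. There is a chain exactly when $T_e$ has an infinite branch. This proves hardness.

For any function (2), convergence from every point means

$$\forall x\in\mathbb R^n\ \forall j\ \exists k:\quad f(S^kx)\le\min f+1/j .$$

The last inequality is a computable Boolean combination of rational linear inequalities in $x$. So this is a $\Pi^1_1$ condition.

d) Apply the construction in c) to the tree of (R3). There is a chain, so the method jams from some point. If it failed to terminate from a computable point, Propositions 3b) and 4a) would give a computable chain, and hence a computable branch. Q.E.D.

For the gauge in a), no computable function of the rational starting point bounds the length of the terminating runs, since such a bound would decide the halting problem. The reduction in b) turns any $\Pi^0_2$ statement into a convergence question. For example, one can construct a gauge on $\mathbb R^{11}$ for which steepest descent converges from every starting point if and only if there are infinitely many twin primes.

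The difficulty lies in the method and not in the minimization problem. The minimizer of each of these functions is known, and the ε-subgradient method converges to it by [1, Prop. 4].

Adding variables on which $f$ does not depend extends the two completeness statements to the class (2) in every dimension $n\ge11$. Some lower bound on the dimension is necessary.

**Proposition 6:** For functions (2) on $\mathbb R^2$, it is decidable whether the method (1) converges from every starting point.

**Proof:** Throughout a step, the slope of $f$ per unit length is negative and belongs to a fixed finite set. The decrease in cost is thus at least a fixed positive multiple of the step length. Hence every trajectory has finite length and tends to a point $\bar x$. Convergence fails exactly when the trajectory is infinite and $\bar x$ is not optimal.

Near $\bar x$ we have $f(x)=f(\bar x)+\phi(x-\bar x)$, where $\phi$ is the maximum of the linear parts of the pieces active at $\bar x$. Whether a segment is a step of (1) depends only on the function near its two ends. Therefore the method can jam at $\bar x$ if and only if the iteration for $\phi$ has an infinite trajectory tending to $0$. For the "if" direction, scale that trajectory down. The nonoptimal points give finitely many functions $\phi$, and these can be listed.

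After its first step, such a trajectory of $\phi$ lies on the finitely many rational rays from $0$ along which $\phi$ is not differentiable. It never equals $0$, because its values decrease strictly to $0$. Fix a rational generator of each ray. The iteration commutes with positive scaling, so it either takes a generator to a computable positive rational multiple of a generator, or cannot be continued on these rays. The required trajectory exists exactly when this finite graph has a cycle whose multipliers have product less than 1. Q.E.D.

Dimensions 3 through 10 remain open. The simulation also relies on exact line searches, and we make no claim about inexact step size rules or finite precision arithmetic.
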